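\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.15in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\title{The Smallest Attributable Error in a Trajectory Audit:\\
Minimax Bounds for a Gaussian Bridge with Unknown Lipschitz Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An auditor sees $n$ valid runs of an agent and must name the first erroneous operation in a new run, or report that there is none. Hassoon and Dredze (2026) showed that errors below a floor of order $n^{-1/(d+2)}$ cannot be attributed, where $d$ is the dimension of the representation. They gave no auditor attaining that floor. We determine the smallest attributable error in their Gaussian bridge model, with Gaussian queries, a fixed anchor and time grid, known isotropic noise, an unknown time-varying Lipschitz drift, and errors that may depend on the state. For trajectories of length at most $e^{\sqrt d}$, our upper and lower bounds match up to constants depending only on the Lipschitz constant and the confidence level. In fixed dimension they match for all lengths. The answer is a noise term plus a floor. The floor has order $\sqrt{d\log d/\log n}$ for $d\le n\le\exp(d^{1-\kappa})$, with $\kappa>0$ fixed, and order $n^{-1/d}$ for $n>e^d$. It can exceed the earlier floor by an unbounded factor. With the other parameters fixed, $\exp(\Theta(\sqrt d\log d))$ valid runs are necessary and sufficient to come within a sufficiently large constant factor of an auditor who knows the drift.
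\end{abstract}

\section{Introduction}

When an autonomous analysis fails, its owner needs to know where the failure began. Labelled failures are scarce, so one approach is to learn the dynamics of valid runs and look for a transition that disagrees with them. Two things can hide such a transition. One is the randomness of valid execution. The other is that finitely many runs leave the valid dynamics uncertain.

Hassoon and Dredze (2026, Theorem 9) quantified the second effect. Suppose that the drift is $L$-Lipschitz, the time increment is $\Delta$, the noise variance is $\sigma^2$, and the visited states have density at most $\bar c$. Given $n$ valid trajectories of length $T$, they showed that a displacement of order
\begin{equation}\label{eq:old}
\rho_{\mathrm{HD}}=\Big(\frac{\sigma^2(L\Delta)^d}{\bar c\,nT}\Big)^{1/(d+2)}
\end{equation}
can be confused with a bump in the drift. The argument conditions on the audited trajectory visiting a prescribed state. They then stated, without proving an upper bound, that the smallest attributable corruption obeys
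\begin{equation}\label{eq:oldclaim}
\rho_{\min}^2\asymp\sigma^2\sqrt{2d\log T}+\rho_{\mathrm{HD}}^2 .
\end{equation}

We prove bounds on both sides, without conditioning on the audited states. Consider the bridge model with Gaussian queries, time-varying drift and state-dependent corruptions, as specified in Section 2. For $T\le e^{\sqrt d}$, Theorem 1 gives
\[
\rho_{\min}^2\asymp\sigma^2\big(\sqrt{d\log T}+\log T\big)+(L\Delta)^2r^2\,\Psi_d(n).
\]
Here $r$ is the spread of the states per coordinate, and the constants depend only on $L$ and the confidence level. The explicit function $\Psi_d$ falls from $d$ to order one as $n$ grows to $e^d$, and equals $n^{-2/d}$ afterwards.

Our lower bounds imply a floor of order \eqref{eq:old} and show that \eqref{eq:oldclaim} fails in this model. The true floor does not vanish with the noise, and at polynomial sample sizes it grows like $\sqrt d$. The upper bound shows that a number of trajectories subexponential in $d$ nevertheless reduces the floor by an unbounded factor.

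Sections 2 and 3 give the model and the main theorem. Part I presents the lower bounds and Part II the auditors. All proofs are in Appendix A.

\subsection{Related work}

Step-level attribution for language-model agents was posed by Zhang et al.\ (2025), and Yeh et al.\ (2026) proposed training on successful runs alone. The bridge model, predictable corruptions, and the use of one-step residuals for localization are taken from Hassoon and Dredze (2026). Their exact localization theorem assumes that the predictive law is correct. Our upper bound includes the cost of learning it. We know of no earlier matching bounds for this attribution problem.

The exponent $1/(d+2)$ is that of Lipschitz regression in fixed dimension (Stone, 1982). Ziemann, Sandberg and Matni (2022) give entropy-based rates for learning nonlinear dynamics. In high dimension, Bizeul and Klartag (2025) established the squared-error rate $\log d/\log n$ for scalar Lipschitz regression under Gaussian and certain log-concave designs, over a range of subexponential sample sizes. The same ratio appears in $\Psi_d$, and we follow them in using low-degree Hermite polynomials. Adcock, Griebel and Maier (2024) use such expansions for Hilbert-valued maps.

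The closest technical work is Liu (2026), which finds sharp $L^2$ rates for vector-valued Lipschitz regression under known product designs with decaying variances. Our lower bounds use a device that appears there: a Gaussian combination of tensor features is made globally Lipschitz by a distance cutoff.

These regression results do not give Theorem 1. The law of our states depends on the unknown drift and need not be log-concave or a product. The prediction must also be accurate at all $T$ steps at once, which a mean squared error bound provides only with a loss. Theorem 2 and Proposition 5 address these two points. The proof of Theorem 2 passes from $L^2$ to $L^p$ through the Mazur map, as in Matou\v{s}ek (1997). It then builds a net from norming functionals, in the spirit of entropy duality (Bourgain et al., 1989), using the perceptron argument of Novikoff (1962).

\section{Setting}

\subsection{Trajectories and corruptions}

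Fix integers $d,n\ge1$ and $T\ge2$, an increment $0<\Delta\le1/T$, a noise level $\sigma>0$ and an anchor $a\in\R^d$. Write $|\cdot|$ for the Euclidean norm. A trajectory starts from a query $x_0\in\R^d$ and follows, for $1\le t\le T$,
\[
x_t=x_{t-1}+w_t(a-x_{t-1})+y_t,\qquad y_t=f_t(x_{t-1})+b_t+\sigma\xi_t .
\]
Here $w_t=\Delta/(1-(t-1)\Delta)\in(0,1]$, and the $\xi_t$ are independent $\mathcal N(0,I_d)$ vectors, independent of $x_0$. The increments $y_t$ can be computed from the states.

The $n$ calibration trajectories have $b_t\equiv0$. In the audited trajectory, the first corrupted step is $\tau=\min\{t:b_t\ne0\}$, with $\tau=\infty$ if there is none. The $n+1$ trajectories are independent and share the drift $f=(f_t)$ and the query law.

\subsection{Assumptions}

\textbf{(A1) Lipschitz drift.} Each $f_t:\R^d\to\R^d$ is $\ell$-Lipschitz, where $\ell=L\Delta$ and $L>0$. The maps are otherwise unknown and may vary with $t$.

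\textbf{(A2) Predictable corruption.} Each $b_t$ is an unknown Borel function of $x_0,\dots,x_{t-1}$.

\textbf{(A3) Gaussian queries.} $x_0\sim\mathcal N(m,r_0^2I_d)$ with $r_0>0$.

Assumptions (A1) and (A2) hold throughout. They correspond to assumption (A4) and to the mean shifts of Corollary 1 in Hassoon and Dredze (2026). We say explicitly when (A3) is used. The parameters $\Delta,\sigma,a,L,m,r_0$ are known.

\subsection{The attribution radius}

A corruption has \emph{size at least $\rho$} if $|b_\tau|\ge\rho$ whenever $\tau<\infty$. An auditor is a possibly randomized function $\hat\tau$ of the $n+1$ trajectories. Fix $\alpha\in(0,1/2)$ and define
\[
\rho_{\min}=\inf\Big\{\rho>0:\ \text{some auditor has }\sup_{f,b}\Prob(\hat\tau\ne\tau)\le\alpha\Big\},
\]
where the supremum covers all drifts and all corruptions of size at least $\rho$, including $b\equiv0$. When at most one step is corrupted, $\hat\tau=\tau$ means exact recovery of the corrupted set.

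Unless stated otherwise, $c>0$ depends only on $\alpha$, and $C$ depends only on $\alpha$ and $L$. Their values may change between occurrences.

\section{The smallest attributable error}

Put
\[
\nu^2=\sigma^2\big(\sqrt{d\log T}+\log T\big),\qquad r^2=r_0^2+T\sigma^2,\qquad \psi(k)=k\log(ed/k).
\]
The function $\psi$ increases on $(0,d]$, and $\psi(d)=d$. For $n\le e^d$, let $k_n$ be the least $k\in\{1,\dots,d\}$ with $\psi(k)\ge\log n$. Define
\[
\Psi_d(n)=\begin{cases}d/k_n,&n\le e^d,\\ n^{-2/d},&n>e^d,\end{cases}
\qquad\qquad \vartheta=\min\Big\{d,\ 1+\frac{\log^2T}{d}\Big\}.
\]

\textbf{Theorem 1 (minimax attribution radius).} Under (A1)--(A3),
\[
c\,\big(\nu^2+\ell^2r^2\,\Psi_d(n)\big)\;\le\;\rho_{\min}^2\;\le\;C\,\big(\nu^2+\vartheta\,\ell^2r^2\,\Psi_d(n)\big).
\]
In particular, the bounds match uniformly in $d,n,T,\Delta,\sigma,r_0$ when $T\le e^{\sqrt d}$, since then $\vartheta\le2$. They match for all $T$ when $d$ is fixed. The lower bound holds even if at most one step is corrupted. The upper bound holds whatever the trajectory does after step $\tau$.

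\textbf{Corollary 1 (two regimes).} Assume (A1)--(A3) and $T\le e^{\sqrt d}$.

(i) If $n>e^d$, then $\rho_{\min}\asymp\nu+\ell r\,n^{-1/d}$.

(ii) If $\kappa\in(0,1)$ and $2\le d\le n\le\exp(d^{1-\kappa})$, then $\rho_{\min}\asymp\nu+\ell r\sqrt{d\log d/\log n}$.

The constants depend only on $\alpha$ and $L$, and in (ii) also on $\kappa$.

Each part contradicts \eqref{eq:oldclaim} in this model. As $\sigma\to0$ with everything else fixed, the right side of \eqref{eq:oldclaim} tends to zero, but $\rho_{\min}$ does not. As $d\to\infty$ with $n$ a fixed power of $d$, formula \eqref{eq:oldclaim} gives a radius of order $d^{1/4}$, whereas the true order is $d^{1/2}$.

The regression exponent $1/(d+2)$ does not appear because the audited transition is observed once. Estimating the drift more accurately than the noise in that transition cannot change the order of the radius. Indeed, with known drift the radius has order $\nu$, by Proposition 1 and Lemma 3 below.

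\textbf{Corollary 2 (calibration needed to reach the noise limit).} Assume (A1)--(A3), and fix $\alpha,L,T,\Delta,\sigma,r_0$. For every sufficiently large constant $K$, the least $n$ with $\rho_{\min}\le K\nu$ satisfies $\log n\asymp\sqrt d\log d$ as $d\to\infty$. The implied constants depend on $K$ and the fixed parameters.

\bigskip\begin{center}\large\textbf{Part I: Errors that cannot be attributed}\end{center}\medskip

\section{Lower bounds}

Every construction in this section corrupts at most one step.

\subsection{The noise term}

The first bound is a standard mixture calculation (Ingster and Suslina, 2003).

\textbf{Proposition 1 (noise limit).} For any query law, $\rho_{\min}\ge c\,\nu$. This holds even when the drift is known to be zero.

\subsection{Reversing the drift}

To obtain a floor, we let the corruption reverse the drift at one step. The auditor cannot notice this if the calibration data leave the sign of the drift at the audited state undetermined.

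\textbf{Lemma 1 (sign reversal).} Fix $t\le T$. Let $X_0,\dots,X_n$ be independent copies of $x_{t-1}$ under zero drift and no corruption. Let $F:\R^d\to\R^d$ be an independent random $1$-Lipschitz map, and put $W=(X_0,\dots,X_n,F(X_1),\dots,F(X_n))$. Then $\rho_{\min}\ge\rho$ whenever
\begin{equation}\label{eq:flip}
\Prob\big(2\ell|F(X_0)|<\rho\big)+\mathrm{TV}\big((W,F(X_0)),(W,-F(X_0))\big)<1-2\alpha .
\end{equation}

We build $F$ from a Gaussian field. The cutoff is local and odd, so it preserves finite-range dependence and sign symmetry.

\textbf{Lemma 2 (local cutoff).} Let $U\subseteq\R^d$ be open. Let $\phi$ be a $C^2$ map from $U$ to the unit sphere of a Hilbert space, with $\|D\phi\|_{\mathrm{op}}\le\omega$ and $\|D^2\phi\|_{\mathrm{op}}\le\omega^2$. Let $G:U\to\R^d$ have $C^1$ paths and independent centered Gaussian coordinates, each with covariance $\langle\phi(x),\phi(x')\rangle$. For every $K\ge6$ there is a $1$-Lipschitz map $F:\R^d\to\R^d$, bounded by $1/(2\omega)$, with the following properties at each $x$ whose open ball $B(x,1/\omega)$ lies in $U$.

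(i) $F(x)$ is an odd function of the restriction of $G$ to that ball.

(ii) $F(x)=G(x)/(2K\omega\sqrt d)$ with probability at least $1-2e^{-(K-6)^2d/2}$.

\subsection{Two floors}

\textbf{Proposition 2 (bounded density).} Take any query law. Suppose that, under zero drift, one of $x_0,\dots,x_{T-1}$ has a density bounded by $\bar c$. Then $\rho_{\min}\ge c\,\ell\,(\bar c\,n)^{-1/d}$.

Propositions 1 and 2 already give a floor of order \eqref{eq:old}, without (A3), because
\[
\rho_{\mathrm{HD}}=\sigma^{\frac2{d+2}}\big(\ell(\bar c\,nT)^{-1/d}\big)^{\frac d{d+2}}\le\max\big\{\sigma,\ \ell(\bar c\,nT)^{-1/d}\big\}.
\]
This remains true if $\bar c$ bounds only the time-averaged density, since each state then has density at most $\bar cT$.

\textbf{Proposition 3 (high dimension).} Take any query law. Suppose that, under zero drift, one of $x_0,\dots,x_{T-1}$ is Gaussian with covariance $s^2I_d$, $s>0$. If $n\le e^d$, then $\rho_{\min}\ge c\,\ell s\sqrt{d/k_n}$.

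These constructions use a drift that acts at one step. A time-invariant drift can do the same when successive states are far apart.

\textbf{Proposition 4 (time-invariant drift).} Assume (A3), and fix all parameters other than $m$ and $a$. If $|m-a|$ is sufficiently large, the lower bound of Theorem 1 persists under the restriction $f_1=\dots=f_T$, with $c$ still depending only on $\alpha$.

Thus time invariance alone does not allow $n$ to be replaced by $nT$.

\bigskip\begin{center}\large\textbf{Part II: Auditors that attain the bound}\end{center}\medskip

\section{Upper bounds}

Throughout this part and its proofs, put
\[
p=\log(100T/\alpha),\qquad \Lambda=4\sigma^2\big(\sqrt{dp}+3p\big).
\]
Then $5<p\le C\log T$ and $\Lambda\le C\nu^2$.

\subsection{From prediction to attribution}

\textbf{Lemma 3 (first exceedance).} Suppose that, for $t\le\min(\tau,T)$, the auditor computes a residual $e_t+b_t+Z_t$. Assume that, for some filtration, $e_t$ and $b_t$ are predictable and $Z_t$ is conditionally $\mathcal N(0,\tilde\sigma^2I_d)$, with $\tilde\sigma^2\le2\sigma^2$ known. Assume also that, with probability at least $1-\delta$, all these $e_t$ have norm at most a known number $E$. Let $\hat\tau$ be the first time the squared residual norm exceeds $\tilde\sigma^2d+\frac32E^2+\Lambda$. Then $\Prob(\hat\tau\ne\tau)\le\delta+4Te^{-p}$ for every corruption of size at least $3E+3\sqrt\Lambda$.

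\subsection{Entropy in high moments}

A predictor must be accurate outside an event of probability about $1/T$. We therefore approximate in $L^p$. Below, $\|H\|_q=(\E|H|^q)^{1/q}$ under the standard Gaussian measure on $\R^{D_1}\times\R^{D_2}$.

\textbf{Theorem 2 ($L^q$ entropy of Lipschitz maps).} Let $\mathcal K$ be the set of maps $H:\R^{D_1}\times\R^{D_2}\to\R^{2d}$ with $\|H\|_2\le R$ that are $A_i$-Lipschitz in the $i$th block of variables, where $A_1,A_2>0$. For integers $k_1,k_2\ge1$, let $V$ be the space of $\R^{2d}$-valued polynomials of degree less than $k_i$ in block $i$. If $q\ge4$ and
\[
\varepsilon\ge34\sqrt{(d+q^2)\big(A_1^2/k_1+A_2^2/k_2\big)},
\]
then $\mathcal K$ has an $\varepsilon$-net in $L^q$ of log-cardinality at most $16\cdot9^{k_1+k_2}(\dim V)\,R^2/\varepsilon^2$.

For $q\le\sqrt d$, the admissible scale does not depend on $q$, up to a constant. This is the origin of the range $T\le e^{\sqrt d}$.

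\subsection{Learning under an unknown state law}

\textbf{Proposition 5 (two auditors).} Suppose that $x_0$ is the image of $\mathcal N(0,I_d)$ under an unknown $h$-Lipschitz map, with $h$ known. There is a universal $C_1$ such that, in each case below, some auditor has $\Prob(\hat\tau\ne\tau)\le\alpha/2$ for all drifts and all corruptions of size at least $\rho$.

(i) $n\ge1$ and $\rho^2\ge C\big[\nu^2+\ell^2(h^2+T\sigma^2)\,d\big]$.

(ii) For some $k\in\{1,\dots,d\}$, $\log n\ge C_1\psi(k)$ and $\rho^2\ge C\big[\nu^2+\ell^2(h^2+T\sigma^2)(d+p^2)/k\big]$.

The first auditor compares the audited run with one valid run. The second chooses from a finite list the predictor with the fewest large calibration residuals. To form the list, we view the state and its drift together as one Lipschitz function of the underlying Gaussian variables and apply Theorem 2 to this pair. The list therefore works for every state law that the dynamics can produce.

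When $n>e^d$, the auditor first keeps only calibration runs whose queries lie in the same small cube as the audited query. It then applies Proposition 5 with $h$ of order $r_0n^{-1/d}$.

\subsection{Displacements fixed in advance}

The high-dimensional floor relies on the direction of the error depending on the state.

\textbf{Proposition 6 (prespecified displacements).} Assume (A3) and $n\ge2$. Restrict the corruptions to $b_t\in\{0,v_t\}$, where $v_1,\dots,v_T$ are unknown deterministic vectors. The timing may still depend on the state. For this class,
\[
\rho_{\min}^2\le C(\sigma^2+\ell^2r^2)\big(\sqrt{d\log T}+\log T\big).
\]

With the other parameters fixed, two valid runs thus suffice to attribute prespecified faults of order $d^{1/4}$. For state-dependent faults, polynomially many runs leave a radius of order $d^{1/2}$. An evaluation based on prespecified faults can therefore understate the radius by a factor of order $d^{1/4}$.

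\section{Limitations}

The two sides of Theorem 1 differ by the factor $\vartheta$, which is unbounded when $d\to\infty$ and $\log T/\sqrt d\to\infty$. We do not determine the sharp floor in that range. The constants are not optimized, and $C$ grows exponentially with $L$.

The noise is isotropic, Gaussian and of known variance, and the anchor and time grid are fixed. For time-invariant drifts the upper bound always applies, but the matching floor is proved only in the setting of Proposition 4.

The auditors locate the first error and make no claim about later ones. The search in Proposition 5(ii) is finite but not computationally efficient.

\appendix

\section{Proofs}

We use the following standard facts. For (G1) and (G2) see Boucheron, Lugosi and Massart (2013), for (G3) see Janson (1997), and for the chi-square bound see Laurent and Massart (2000).

(G1) A real $A$-Lipschitz function of a standard Gaussian vector has variance at most $A^2$. It exceeds its mean by more than $A\sqrt{2u}$ with probability at most $e^{-u}$, and the same holds for its median. Hence an $A$-Lipschitz map $H$ into $\R^d$ has $\E|H-\E H|^2\le A^2d$, and $|H-\E H|\le A(\sqrt d+\sqrt{2u})$ except with probability $e^{-u}$.

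(G2) The same deviation bound holds for the supremum of a bounded separable centered Gaussian process with variances at most $A^2$. If the increments of one such process are dominated in $L^2$ by those of another, so is its expected supremum (Sudakov--Fernique).

(G3) For $S$ in the Gaussian Sobolev space, the energy $\E\|D_iS\|_F^2$ in a block of variables is the sum of the squared Hermite coefficients, each weighted by its degree in that block. A real polynomial $v$ of degree at most $j$ has $\|v\|_4\le3^{j/2}\|v\|_2$.

(G4) For $Z\sim\mathcal N(0,I_d)$, we have $\big||Z|^2-d\big|\le2\sqrt{du}+2u$ except with probability $2e^{-u}$. A ball of radius $s\sqrt d$ has volume at most $(\sqrt{2\pi e}\,s)^d$, so $\Prob(|Z|\le s\sqrt d)\le(\sqrt e\,s)^d$.

In the lower bounds, put $\eta=(1-2\alpha)/20$. When applying Lemma 2, fix $K=K(\alpha)\ge6$ such that $2e^{-(K-6)^2d/2}\le\eta e^{-d}$ for all $d\ge1$.

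\subsection{Proposition 1 and Lemma 1}

\emph{Proposition 1.} Take $f=0$ and $\rho^2=\lambda\sigma^2$, where $\lambda=\eta^2\max\{\log T,\sqrt{d\log T}\}$. Choose one step uniformly and shift it by a uniform element of $\{\pm\rho/\sqrt d\}^d$. Only the independent Gaussian increments of the audited run are informative. The chi-square divergence of this mixture from the uncorrupted law is
\[
\frac{\cosh(\lambda/d)^d-1}{T}\le\frac{\exp\big(\min\{\lambda,\lambda^2/(2d)\}\big)-1}{T}\le\frac{T^{\eta^2}-1}{T}\le\eta^2 .
\]
The total variation distance is thus at most $\eta$. The answer $\hat\tau=\infty$ is right under one law and wrong under the other, so the two error probabilities sum to at least $1-\eta>2\alpha$. $\square$

\emph{Lemma 1.} Draw $F$, set $f_t=\ell F$, and set all other drifts to zero. Let $P_0$ be the resulting law of the data with no corruption. Let $P_1$ be the law under the predictable corruption
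\[
b_t=-2\ell F(x_{t-1})\,\mathbf 1\{2\ell|F(x_{t-1})|\ge\rho\},
\]
which has size at least $\rho$. Let $P_-$ be the law when the indicator is omitted. Denote the two terms on the left of \eqref{eq:flip} by $\delta$ and $\delta'$.

A single Markov kernel produces $P_0$ from $(W,F(X_0))$ and $P_-$ from $(W,-F(X_0))$. It samples the earlier states given the states at time $t-1$, performs step $t$ with the supplied values, and continues with zero drift. Hence $\mathrm{TV}(P_0,P_-)\le\delta'$. Under the natural coupling of $P_1$ and $P_-$, the data agree and $\tau=t$ outside an event of probability $\delta$. Therefore
\[
P_1(\hat\tau\ne\tau)\ge P_-(\hat\tau=\infty)-\delta\ge P_0(\hat\tau=\infty)-\delta-\delta'.
\]
The two error probabilities sum to at least $1-\delta-\delta'>2\alpha$. For some realization of $F$, one of them exceeds $\alpha$. $\square$

\subsection{Lemma 2}

Let $\mathcal B$ be the closed set consisting of $U^c$ and the points of $U$ where $|G|\ge K\sqrt d$ or $\|DG\|_{\mathrm{op}}\ge K\omega\sqrt d$. Put
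\[
\chi(x)=\min\{1,\ \omega\,\mathrm{dist}(x,\mathcal B)\},\qquad F=\frac{\chi G}{2K\omega\sqrt d},
\]
with $F=0$ on $\mathcal B$. Then $|F|\le\chi/(2\omega)$.

On a segment avoiding $\mathcal B$, the product rule shows that $F$ is $1$-Lipschitz. If the segment from $x$ to $x'$ meets $\mathcal B$, then
\[
|F(x)|+|F(x')|\le\tfrac12\big(\mathrm{dist}(x,\mathcal B)+\mathrm{dist}(x',\mathcal B)\big)\le\tfrac12|x-x'|.
\]
So $F$ is globally $1$-Lipschitz. The value $\chi(x)$ is an even function of $G$ on $B(x,1/\omega)$, which gives (i).

For (ii), consider the process $\langle w,DG(y)v\rangle$, indexed by unit vectors $v,w$ and $y\in B(x,1/\omega)$. The $L^2$ norm of an increment is
\[
\big\|w\otimes D\phi(y)v-w'\otimes D\phi(y')v'\big\|\le\omega\big(|w-w'|+|v-v'|+\omega|y-y'|\big).
\]
These increments are dominated by those of $\sqrt3\,\omega\big(\langle g_1,w\rangle+\langle g_2,v\rangle+\omega\langle g_3,y-x\rangle\big)$, where the $g_i$ are independent standard Gaussian vectors. By (G2), the expected supremum is at most $6\omega\sqrt d$. The variances are at most $\omega^2$, so the supremum reaches $K\omega\sqrt d$ with probability at most $e^{-(K-6)^2d/2}$.

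The same argument for $\langle w,G(y)\rangle$ gives the same bound for the event that $|G|$ reaches $K\sqrt d$ on the ball. Outside these two events, $\chi(x)=1$. $\square$

\subsection{Proposition 2}

Fix a smooth even function $\varphi$ supported in $[-\frac12,\frac12]$ with $\int\varphi^2=1$. Then $\varphi*\varphi$ is the characteristic function of a symmetric variable with all moments finite. Let $\Omega\in\R^d$ have independent coordinates with this law. Put $h=\eta(\bar c\,n)^{-1/d}/6$, and define the feature map
\[
\phi(x)=\big(\cos\langle\Omega,x/h\rangle,\ \sin\langle\Omega,x/h\rangle\big),
\]
regarded as a square-integrable function of $\Omega$. Its kernel is $\prod_j(\varphi*\varphi)((x_j-x_j')/h)$. This kernel is smooth, so the associated field $G$ has a $C^1$ version. It vanishes when $\|x-x'\|_\infty>h$.

Independence and symmetry give $\E\langle\Omega,v\rangle^4\le3\,\E\Omega_1^4\,|v|^4$. By Cauchy--Schwarz, Lemma 2 applies with $U=\R^d$ and $\omega=C_0/h$, where $C_0=\max\{1,(3\E\Omega_1^4)^{1/4}\}$ is universal.

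Except with probability $n\bar c\,(6h)^d\le\eta$, we have $\|X_i-X_0\|_\infty>3h$ for all $i\ge1$. Given such points, Lemma 2(i) shows that $F(X_0)$ is symmetric and independent of $(F(X_i))_{i\ge1}$. The total variation term in \eqref{eq:flip} is therefore at most $\eta$.

By Lemma 2(ii) and (G4), $|F(X_0)|\ge\eta/(2K\omega)$ except with probability $3\eta$. Lemma 1 now applies with $\rho=\ell\eta/(K\omega)=c\,\ell(\bar c\,n)^{-1/d}$. $\square$

\subsection{Proposition 3}

Write $k=k_n$ and $Q=e^{\psi(k)}\ge\max\{n,ed\}$. Choose an integer $J=J(\alpha)\ge6$ with $3e^{3/2-J/4}\le\eta$. If $d/k<eJ^2$, the claim follows from Proposition 2, since $n^{-1/d}\ge1/e$. So assume $d/k\ge eJ^2$, and put $j=Jk$. Then $d/j\ge\sqrt{ed/k}$, whence
\begin{equation}\label{eq:Q}
(j/d)^j\le Q^{-J/2}.
\end{equation}
We construct $F$ for standard Gaussian $X_i$. For mean $m'$ and covariance $s^2I_d$, use $x\mapsto sF((x-m')/s)$.

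\emph{The field.} Let $\hat x=x/|x|$ and $\phi(x)=\hat x^{\otimes j}$. Let $G(x)$ be a matrix of independent standard Gaussian entries applied to $\phi(x)$. For unit vectors $v,w$, the vector $D\hat x[v]$ is orthogonal to $\hat x$ and has norm at most $1/|x|$, and $|D^2\hat x[v,w]|\le3/|x|^2$.

Thus $D\phi[v]$ is a sum of $j$ orthogonal tensors and has norm at most $\sqrt j/|x|$. In $D^2\phi[v,w]$, the terms that differentiate one factor twice contribute at most $3j/|x|^2$. Group the other terms by the unordered pair of differentiated factors. The $\binom j2$ groups are orthogonal, and each has norm at most $2/|x|^2$. Hence $\|D^2\phi\|_{\mathrm{op}}\le5j/|x|^2$.

Put $\theta=\eta/9$, and apply Lemma 2 with $U=\{|x|>\theta\sqrt d\}$ and $\omega=3\sqrt j/(\theta\sqrt d)$. The ball $B(x,1/\omega)$ lies in $U$ whenever $|x|>2\theta\sqrt d$. By (G4), each $X_i$ fails this condition with probability at most $\eta e^{-d}$. Since $n+1\le2e^d$,
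\begin{equation}\label{eq:agree}
\Prob\Big(F(X_i)=\frac{G(X_i)}{2K\omega\sqrt d}\ \text{ for all }0\le i\le n\Big)\ge1-4\eta .
\end{equation}

\emph{Near independence.} Given the points, the values $G(X_0),\dots,G(X_n)$ form $d$ independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma_{ii'}=\langle\hat X_i,\hat X_{i'}\rangle^j$. The spherical moment formula and the arithmetic--geometric mean inequality give
\[
\E\langle\hat X_0,\hat X_1\rangle^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i}\le(j/d)^j .
\]
By \eqref{eq:Q}, $\E\|\Gamma-I\|_F^2\le2n^2Q^{-J/2}$.

If $\|\Gamma-I\|_F\le\frac12$, the Kullback--Leibler divergence of $\mathcal N(0,\Gamma)^{\otimes d}$ from $\mathcal N(0,I)^{\otimes d}$ is at most $\frac d2\|\Gamma-I\|_F^2$, because $u-\log(1+u)\le u^2$ for $|u|\le\frac12$. By Pinsker's inequality, their total variation distance is at most $2\sqrt d\,\|\Gamma-I\|_F$. This last bound is trivial when $\|\Gamma-I\|_F>\frac12$. Its expectation is at most
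\[
2\sqrt{2d}\,n\,Q^{-J/4}\le3Q^{3/2-J/4}\le\eta .
\]

The law with $\Gamma=I$ is invariant under reversing the value at $X_0$. Together with \eqref{eq:agree}, this bounds the total variation term in \eqref{eq:flip} by $2(\eta+4\eta)=10\eta$. By \eqref{eq:agree} and (G4), $|F(X_0)|\ge\eta/(2K\omega)=c\sqrt{d/k}$ except with probability $6\eta$. Since $16\eta<1-2\alpha$, Lemma 1 applies. $\square$

\subsection{The lower bound in Theorem 1, and Proposition 4}

\emph{Theorem 1, lower bound.} Under zero drift every state is an isotropic Gaussian. The query has variance $r_0^2$ per coordinate. For $j=\lfloor T/2\rfloor$ and $1\le i\le j$, the coefficient of $\sigma\xi_i$ in $x_j$ is $(1-j\Delta)/(1-i\Delta)\ge\frac12$. So $x_j$ has variance at least $T\sigma^2/12$. One of these two states has variance at least $r^2/13$. Apply Proposition 3 to that state if $n\le e^d$, and Proposition 2 otherwise. Combining the result with Proposition 1 proves the bound. $\square$

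\emph{Proposition 4.} The construction in Proposition 1 is already time-invariant. In the other two constructions replace $F$ by $F/2$, which halves $\rho$. We have $|F|\le B$ for a deterministic $B>0$ that does not depend on $m$ or $a$.

Put $m_j=a+(1-j\Delta)(m-a)$. With or without the corruption,
\[
|x_j-m_j|\le|x_0-m|+\sigma\sum_{i\le T}|\xi_i|+\ell B .
\]
Choose $R$, independently of $m$ and $a$, so that with probability $1-\eta$ the right side is at most $R$ for all $n+1$ trajectories.

Let $t$ be the active step. Let $\zeta:\R^d\to[0,1]$ be $(1/B)$-Lipschitz, equal to one within distance $R$ of $m_{t-1}$, and zero beyond distance $R+B$. Then $\ell\zeta F/2$ is $\ell$-Lipschitz. Use it as the drift at every step, keeping the same corruption rule.

If $\Delta|m-a|>2R+B$, then on the event just described the new trajectories coincide with the old ones, by induction on time. The two error probabilities therefore still sum to at least $1-18\eta>2\alpha$. $\square$

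\subsection{Lemma 3}

Let $Z\sim\mathcal N(0,\tilde\sigma^2I_d)$ and fix $v$. Except with probability $2e^{-p}$,
\[
2|\langle v,Z\rangle|\le2\tilde\sigma|v|\sqrt{2p}\le\tfrac12|v|^2+4\tilde\sigma^2p .
\]
Combining this with (G4), we have, except with probability $4e^{-p}$,
\begin{equation}\label{eq:dev}
\tfrac12|v|^2-\Lambda\le|v+Z|^2-\tilde\sigma^2d\le\tfrac32|v|^2+\Lambda .
\end{equation}
Apply \eqref{eq:dev} conditionally with $v=e_t+b_t$ on the predictable event $\{t\le\tau\}$, and take a union bound over $t$. On the resulting event, if all $|e_t|\le E$, there is no exceedance before $\tau$. If $\tau<\infty$, there is one at $\tau$, because $\frac12(2E+3\sqrt\Lambda)^2-\Lambda>\frac32E^2+\Lambda$. $\square$

\subsection{Theorem 2}

\emph{Step 1: a finite set of functionals.} Let $\mathcal V$ be a $\frac1{12}$-net of the $L^2$ unit ball of $V$, contained in that ball, with $|\mathcal V|\le25^{\dim V}$. Put $M(v)=|v|^{1-2/q}v$ and $B=3^{k_1+k_2}$. For $v\in\mathcal V$, (G3) gives $\E|v|^4\le(\sum_i\|v_i\|_4^2)^2\le B^2$. Hence
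\[
\|M(v)\|_2^2=\E|v|^{4-4/q}\le B^2 .
\]
We claim that for every $g\in\mathcal K-\mathcal K$ with $\|g\|_q>\varepsilon$ there is $v\in\mathcal V$ with
\begin{equation}\label{eq:norming}
\E\langle g,M(v)\rangle\ge\varepsilon/2 .
\end{equation}

Put $\bar g=g/\|g\|_q$ and $S=|\bar g|^{q/2-1}\bar g$. Then $\|S\|_2=1$ and $\E\langle\bar g,M(S)\rangle=1$. The map $\bar g$ is $(2A_i/\varepsilon)$-Lipschitz in block $i$. The Jacobian of $y\mapsto|y|^{q/2-1}y$ on $\R^{2d}$ has squared Frobenius norm $(2d-1+q^2/4)|y|^{q-2}$. Use the chain rule, the inequality $\|PQ\|_F\le\|P\|_F\|Q\|_{\mathrm{op}}$, and $\E|\bar g|^{q-2}\le1$. They show that $S$ lies in the Gaussian Sobolev space, with
\[
\E\|D_iS\|_F^2\le8(d+q^2)A_i^2/\varepsilon^2 .
\]
Every Hermite term outside $V$ has degree at least $k_i$ in some block $i$. By (G3),
\[
\mathrm{dist}_{L^2}(S,V)^2\le\sum_{i=1}^2\frac{\E\|D_iS\|_F^2}{k_i}\le\frac8{34^2}<\frac1{144}.
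\]
The projection of $S$ on $V$ lies in the unit ball, so some $v\in\mathcal V$ has $\|S-v\|_2\le\frac16$.

Pointwise, $|M(S)-M(v)|\le2\max(|S|,|v|)^{1-2/q}|S-v|$. H\"older's inequality with exponents $q$, $2q/(q-2)$ and $2$ gives
\[
\big|\E\langle\bar g,M(S)-M(v)\rangle\big|\le2\cdot\sqrt2\cdot\tfrac16<\tfrac12 .
\]
Thus $\E\langle\bar g,M(v)\rangle\ge\frac12$, which proves \eqref{eq:norming}.

\emph{Step 2: from functionals to a net.} The set $\mathcal K$ is closed and convex in $L^2$. Let $\Pi$ be the metric projection onto it. Given $H\in\mathcal K$, start from $H_0=0$. While $\|H-H_i\|_q>\varepsilon$, choose $v_i$ satisfying \eqref{eq:norming} for $g=H-H_i$, and set
\[
H_{i+1}=\Pi\Big(H_i+\frac{\varepsilon}{2B^2}M(v_i)\Big).
\]
Projection does not increase the distance to $H$, so
\[
\|H-H_{i+1}\|_2^2\le\|H-H_i\|_2^2-\frac{\varepsilon^2}{2B^2}+\frac{\varepsilon^2}{4B^2}.
\]
The procedure therefore stops after at most $4B^2R^2/\varepsilon^2$ updates. Its output is within $\varepsilon$ of $H$ in $L^q$ and is determined by the word $(v_0,v_1,\dots)$. There are at most $(1+|\mathcal V|)^{4B^2R^2/\varepsilon^2}$ such words, and $\log(1+|\mathcal V|)\le4\dim V$. $\square$

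\subsection{Proposition 5}

Write a valid state as $x_t=X_t(z_1,z_2)$. Here $z_1\in\R^d$ is the standard Gaussian vector generating the query, and $z_2=(\xi_1,\dots,\xi_T)\in\R^{dT}$. Each transition is $(1+\ell)$-Lipschitz in the state, and $(1+\ell)^T\le e^L$. So $X_t$ is $A_i$-Lipschitz in $z_i$ and jointly $A$-Lipschitz, where
\begin{equation}\label{eq:A}
A_1=e^Lh,\qquad A_2=e^L\sigma\sqrt T,\qquad A^2=A_1^2+A_2^2,\qquad \ell^2A_2^2\le C\sigma^2/T .
\end{equation}
For $t\le\tau$, the audited state $x_{t-1}$ equals the state of the valid trajectory driven by the same Gaussian variables. It suffices to bound prediction errors along that valid trajectory.

Let $(\tilde x_t,\tilde y_t)$ be the first calibration trajectory, driven by $(\tilde z_1,\tilde z_2)$.

\emph{Part (i).} Use the residual $y_t-\tilde y_t$. It has the form required in Lemma 3 for the joint filtration of the two runs, with $\tilde\sigma^2=2\sigma^2$ and
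\[
|e_t|\le\ell A_1|z_1-\tilde z_1|+\ell\,|X_{t-1}(z_1,z_2)-X_{t-1}(z_1,\tilde z_2)| .
\]
By Markov's inequality, $|z_1-\tilde z_1|^2\le8d/\alpha$ except with probability $\alpha/4$. By (G1), applied given $z_1$, the last norm is at most $2A_2(\sqrt d+\sqrt{2p})$ for all $t$, except with probability $2Te^{-p}$. By \eqref{eq:A}, we may take $E^2=C(\ell^2A^2d+\sigma^2p)$. The total error probability is at most $\alpha/4+6Te^{-p}\le\alpha/2$.

\emph{Part (ii).} If $p>d$, then $(d+p^2)/k\ge d$ and (i) suffices. So assume $p\le d$. Put $k_1=k$, $k_2=\min\{k,\lceil\sqrt d/T\rceil\}$, and
\[
R=8(\ell A+\sigma)\sqrt d,\qquad \varepsilon=\sigma+50\,\ell\sqrt{(d+p^2)\big(A_1^2/k_1+A_2^2/k_2\big)} .
\]
If $k_2<k$, then \eqref{eq:A} gives $\ell^2A_2^2(d+p^2)/k_2\le C\sigma^2(\sqrt d+p^2/T)\le C\nu^2$. So in all cases
\begin{equation}\label{eq:eps}
\varepsilon^2\le C\big[\nu^2+\ell^2A^2(d+p^2)/k\big].
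\end{equation}

\emph{Step 1: the list.} Apply Theorem 2 with $q=p$, block dimensions $d$ and $dT$, and Lipschitz constants $\sqrt2\,\ell A_i$. Let $\mathcal K_0\subseteq\mathcal K$ consist of the maps of the form $(\ell U,g\circ U)$, where $U$ takes values in $\R^d$ and $g:\R^d\to\R^d$ is $\ell$-Lipschitz. From each ball of the net that meets $\mathcal K_0$, choose one such pair $(U,g)$. Let $\mathcal G$ be the set of chosen maps $g$. It depends on neither the data nor the drift.

We bound its size. Note that $\psi(k)\ge\max\{k,\log(ed)\}$. Since $\varepsilon\ge\sigma+\ell A$, we have $R^2/\varepsilon^2\le64d$. With $j=k_2-1$,
\[
\dim V=2d\binom{d+k-1}{k-1}\binom{dT+j}{j}.
\]
The first binomial coefficient is at most $(2ed/k)^k\le e^{2\psi(k)}$. If $j\ge1$, then $T<\sqrt d$ and $j<\sqrt d$, so the second is at most
\[
(dT+1)^j\le(ed)^{2j}\le(ed/j)^{4j}\le e^{4\psi(k)}.
\]
Thus $\log|\mathcal G|\le e^{C'\psi(k)}$ for a universal $C'$.

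\emph{Step 2: the list contains an accurate predictor.} Fix $t$. By (G1) and $p\le d$, except with probability $2e^{-p}$,
\[
|\tilde x_{t-1}-\E X_{t-1}|\le3A\sqrt d\qquad\text{and}\qquad|\tilde\xi_t|\le3\sqrt d .
\]
Condition on a first trajectory with these properties. Put $U^*=X_{t-1}-\tilde x_{t-1}$ and $g^*(u)=f_t(\tilde x_{t-1}+u)-\tilde y_t$. Then $\|U^*\|_2\le4A\sqrt d$ and $|g^*(0)|\le3\sigma\sqrt d$, so $(\ell U^*,g^*\circ U^*)\in\mathcal K_0$. Some chosen pair $(U,g)$ gives a map within $2\varepsilon$ of it in $L^p$. Because $g$ is $\ell$-Lipschitz,
\[
\|g\circ U^*-g^*\circ U^*\|_p\le\ell\|U^*-U\|_p+\|g\circ U-g^*\circ U^*\|_p\le4\varepsilon .
\]
To each $g\in\mathcal G$ associate the predictor $f^g(x)=\tilde y_t+g(x-\tilde x_{t-1})$. For the $g$ just found, Markov's inequality gives
\[
\Prob\big(|f^g-f_t|(X_{t-1})>11\varepsilon\big)\le e^{-p}.
\]

\emph{Step 3: selection.} Let $\pi(g)$ be the probability that a fresh valid trajectory satisfies
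\begin{equation}\label{eq:exceed}
|y_t-f^g(x_{t-1})|^2>\sigma^2d+\tfrac32(11\varepsilon)^2+\Lambda .
\end{equation}
By Step 2 and \eqref{eq:dev}, $\min_g\pi(g)\le5e^{-p}$. Choose $\hat g$ to minimize the frequency of \eqref{eq:exceed} among the other $n-1$ calibration trajectories, and put $\hat f_t=f^{\hat g}$.

Set $\beta=e^{-p}$ if $p\le k$, and $\beta=1/28$ otherwise. Then $\beta\ge e^{-p}$ and $\beta^{-1}\le28e^k$. By Step 1 and $p\le d$, a large enough universal $C_1$ ensures
\[
2(n-1)\beta^2\ge\log(2|\mathcal G|)+p .
\]
By Hoeffding's inequality, all frequencies are then within $\beta$ of their means, except with probability $e^{-p}$. On that event, $\pi(\hat g)\le7\beta$.

Put $E_0^2=3(11\varepsilon)^2+4\Lambda$. At a state where $|\hat f_t-f_t|>E_0$, inequality \eqref{eq:dev} shows that \eqref{eq:exceed} has conditional probability at least $\frac12$. Hence, given calibration data in the good events above,
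\[
\Prob\big(|\hat f_t-f_t|(X_{t-1})>E_0\big)\le14\beta .
\]
If $p\le k$, the right side is $14e^{-p}$. If $p>k$, it is $\frac12$, so the prediction error has a median at most $E_0$. That error is a $2\ell A$-Lipschitz function of $(z_1,z_2)$. By (G1), it exceeds $E_0+3\ell A\sqrt p$ with probability at most $e^{-p}$, and here $\sqrt p\le p/\sqrt k$. In both cases, the error exceeds
\[
E=E_0+3\ell Ap/\sqrt k
\]
with probability at most $14e^{-p}$.

\emph{Step 4: attribution.} Apply Lemma 3 to $y_t-\hat f_t(x_{t-1})$, with $\tilde\sigma=\sigma$ and the calibration data included in the initial $\sigma$-field. Steps 2 and 3 give $\delta\le17Te^{-p}$. The error probability is at most $21Te^{-p}\le\alpha/2$, and \eqref{eq:eps} gives the stated size. $\square$

\subsection{The upper bound in Theorem 1}

\emph{The case $n\le e^d$.} We treat any query law allowed in Proposition 5. Choose a universal integer $J\ge2$ with $C_1(1+\log J)\le J$. For $0<u\le d$ we have $\psi(u/J)\le\psi(u)(1+\log J)/J$.

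If $k_n>J$, put $k=\lfloor(k_n-1)/J\rfloor$. Then $k\ge k_n/(4J)$ and $C_1\psi(k)\le\psi(k_n-1)<\log n$. Use the better of the two auditors in Proposition 5, noting that
\[
\min\Big\{d,\frac{d+p^2}{k}\Big\}\le\frac dk\min\Big\{d,1+\frac{p^2}d\Big\}\le C\vartheta\,\frac d{k_n}.
\]
If $k_n\le J$, use the first auditor. In either case the error probability is at most $\alpha/2$ once
\begin{equation}\label{eq:small}
\rho^2\ge C\big[\nu^2+\vartheta\,\ell^2(h^2+T\sigma^2)\,d/k_n\big].
\end{equation}
Taking $h=r_0$ proves the theorem in this case.

\emph{The case $n>e^d$.} Put $n_0=\lfloor e^d\rfloor$. Since $\log n_0\ge d/2$ and $\psi(k)\le2\sqrt{kd}$, we have $k_{n_0}\ge d/16$. Also
\[
\vartheta\,\ell^2T\sigma^2\le L^2\sigma^2(1+\log^2T)/T\le C\nu^2 .
\]
Put $h_0=C_2r_0n^{-1/d}$, with $C_2=C_2(\alpha)$ chosen below. By \eqref{eq:small}, it suffices to reduce, at a cost $\alpha/2$ in probability, to $n_0$ calibration trajectories and a query law that is a $2h_0$-Lipschitz image of $\mathcal N(0,I_d)$. If $h_0>r_0$, no reduction is needed beyond discarding trajectories.

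Otherwise, partition $\R^d$ into cubes of side $h_0$. With $K_0=2/\sqrt\alpha$, the audited query lies within $K_0r_0\sqrt d$ of $m$ except with probability $\alpha/4$. The cubes meeting this ball lie within $(K_0+1)r_0\sqrt d$ of $m$. By (G4), their number $N$ is at most $n\big(\sqrt{2\pi e}\,(K_0+1)/C_2\big)^d$.

Call one of these $N$ cubes sparse if it contains at most $n_0$ of the $n+1$ queries. At most $Nn_0$ queries lie in sparse cubes. By exchangeability, the audited query does so with probability at most $Nn_0/(n+1)$. This is at most $\alpha/4$ for large $C_2$. So, except with probability $\alpha/2$, the audited cube contains at least $n_0$ calibration queries. Keep the first $n_0$ of their trajectories.

Condition on the cube labels of all queries. The retained trajectories and the audited one are then independent, and their query law is the Gaussian restricted to one cube. This is a product of log-concave laws on intervals of length $h_0$. It remains to show that each factor is a $2h_0$-Lipschitz image of $\mathcal N(0,1)$.

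Let $P$ be the distribution function of a factor. Both $P$ and $1-P$ are log-concave (Pr\'ekopa, 1973). Comparing the slope of $\log P$ with the chord to the right endpoint gives $P'\ge P\log(1/P)/h_0$. Symmetrically, $P'\ge(1-P)\log(1/(1-P))/h_0$. With $\Phi$ the standard normal distribution function and $u=\Phi(-|z|)$, it follows that
\[
(P^{-1}\circ\Phi)'(z)\le\frac{h_0\,\Phi'(z)}{u\log(1/u)}\le\frac{h_0(1+|z|)}{\log2+z^2/2}\le2h_0 .
\]
Here we used the standard bounds $\Phi'(z)\le(1+|z|)u$ and $u\le\frac12e^{-z^2/2}$.

Finally, all these auditors decide whether to stop at step $t$ without reading later audited states. Their guarantees do not depend on what happens after $\tau$. $\square$

\subsection{Corollaries 1 and 2}

Corollary 1(i) is immediate. For (ii), $\psi(k)\le k\log(ed)$ gives $k_n\ge\log n/\log(ed)$. If $k_n\ge2$, then $k_n-1\le\psi(k_n-1)<\log n\le d^{1-\kappa}$. It follows that $(k_n-1)\kappa\log d\le\psi(k_n-1)<\log n$. Since $n\ge d$, these bounds give $k_n\asymp\log n/\log d$.

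For Corollary 2, fix $u>0$ and take $n=\lceil\exp(u\sqrt d\log d)\rceil$. For large $d$, Corollary 1(ii) applies with $\kappa=1/4$. It gives $\rho_{\min}^2/\nu^2\asymp1+1/u$, with constants independent of $u$. If $K$ is large, $u=1$ achieves $\rho_{\min}\le K\nu$. For that $K$, a sufficiently small $u$ does not. Since $\rho_{\min}$ is nonincreasing in $n$, the claim follows. $\square$

\subsection{Proposition 6}

Let $y_t'$ and $y_t''$ be the increments of two calibration trajectories. Let $y_t^\circ$ be the increment of the valid trajectory driven by the audited query and noise. By \eqref{eq:A} with $h=r_0$, each is an $S$-Lipschitz function of a standard Gaussian vector, where $S=\ell A+\sigma$.

The vectors $Y_t=y_t^\circ-y_t'$ and $Y_t'=y_t'-y_t''$ are centered, $2S$-Lipschitz and equal in law. By (G1), except with probability $6Te^{-p}\le\alpha$, the following hold for all $t$. Both norms are within $2S\sqrt{2p}$ of their common mean, which is at most $2S\sqrt d$. Also $|\langle v_t,Y_t\rangle|\le2S|v_t|\sqrt{2p}$.

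For $t\le\min(\tau,T)$, the observable statistic $|y_t-y_t'|^2-|y_t'-y_t''|^2$ equals $|Y_t+b_t|^2-|Y_t'|^2$. Put $\Lambda'=C'S^2(\sqrt{dp}+p)$ with a large universal $C'$. On the event above, the statistic is at most $\Lambda'$ before $\tau$ and at least $\frac12|v_\tau|^2-\Lambda'$ at $\tau$. Its first exceedance of $\Lambda'$ therefore equals $\tau$ whenever $\rho^2>4\Lambda'$. $\square$

\section*{References}

Adcock, B., Griebel, M., and Maier, G. (2024). The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

Bourgain, J., Pajor, A., Szarek, S. J., and Tomczak-Jaegermann, N. (1989). On the duality problem for entropy numbers of operators. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, pp.\ 50--63. Springer.

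Hassoon, A. and Dredze, M. (2026). Innovation-residual auditing of autonomous analysis agents: localization, detection limits, error control, and identifiability. arXiv preprint, August 2026.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{The Annals of Statistics}, 28(5):1302--1338.

Liu, Y. (2026). Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

Matou\v{s}ek, J. (1997). On embedding expanders into $\ell_p$ spaces. \emph{Israel Journal of Mathematics}, 102:189--197.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In \emph{Proceedings of the Symposium on the Mathematical Theory of Automata}, pp.\ 615--622.

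Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{The Annals of Statistics}, 10(4):1040--1053.

Yeh, S., Zhu, Y., Deep, S., and Li, S. (2026). Tracing agentic failure from the flow of success. arXiv:2607.12747.

Zhang, S., et al.\ (2025). Which agent causes task failures and when? On automated failure attribution of LLM multi-agent systems. In \emph{Proceedings of the 42nd International Conference on Machine Learning}.

Ziemann, I., Sandberg, H., and Matni, N. (2022). Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311.

\end{document}
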